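\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\alg}{\textsf{AND}}

\title{A Short Analysis of Alternating Gradient Descent for\\ Non-negative Matrix Factorization with Strong Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative matrix factorizations are commonly computed by alternately decoding the weights and updating the features. Li and Liang (2017) gave a recovery guarantee for one such algorithm, \alg, that allows strongly correlated weights. This paper gives a short, self-contained analysis of \alg. Each stage is treated as a least squares regression, which reduces the problem to one scalar estimate: the mean decoding error in a single coordinate. The proof handles binary and fractional weights together, includes the sampling error, and tolerates more correlation than the original. Its initialization radius is an absolute constant for binary weights. In general it is $\Omega((\lambda/r)^{1/q})$, where $\lambda$, $r$ and $q$ measure the conditioning, sparsity and decay of the weights. The original statement displays no such dependence, but we show that the thresholds prescribed there fail at every radius above $(\lambda/r)^{1/q}$.
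\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) explains each observation $y$ as $Ax$, where the columns of $A$ are features shared by all observations and $x\ge0$ is a vector of weights~\cite{LS99}. The problem is NP-hard in general~\cite{AGKM12}. Nevertheless, algorithms that alternate between estimating $x$ and improving $A$ work well, and one would like to know when they find the true features.

Li and Liang~\cite{LL17} addressed this question for correlated weights. Their algorithm \alg{} decodes by thresholding a pseudo-inverse and updates by stochastic gradient descent. The algorithm is simple, but its analysis is long. The decoding error is expanded into nine random matrices for binary weights and into more for fractional weights. Eight expectation lemmas are used to bound these, and the resulting seven-term estimate is then balanced. We know of no later simplification.

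In this paper we show that the expansion is unnecessary. The complete proof is in Sections~\ref{app:decoding}--\ref{app:expectation}, and it uses only elementary linear algebra and probability.

\subsection{Contributions}

We study the model and the algorithm of~\cite{LL17} without change. There are $D$ features. The parameters $r,k,m,\lambda$ are defined in Section~\ref{sec:problem}, and $q$ in Section~\ref{sec:general}.

\subsubsection{One scalar estimate}
A stage of \alg{} regresses the data on the decoded weights. Regression is an orthogonal projection, so the new error is controlled by the second moments of the decoding error $w$. We derive both of the bounds we need from a single bound on $\E|w_i|$. Products of different kinds of decoding error never have to be estimated.

\subsubsection{Stronger correlations}
The main theorem of~\cite{LL17} and ours assume, respectively,
\begin{equation}\label{eq:compare}
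m=O\!\left(\frac{kD^{1-1/q}\lambda^{4+4/q}}{r^{5+6/(q+1)}}\right)
\qquad\text{and}\qquad
m=O\!\left(kD\Big(\frac{\lambda^2}{r^3}\Big)^{1+1/q}\right),
\end{equation}
with small enough implied constants. The first condition implies the second, because $\lambda\le1\le r$ and $3/q\le 6/(q+1)$. In particular, fractional weights no longer cost a factor $D^{1/q}$.

\subsubsection{An explicit initialization radius}
The radius is written as $\ell=\Omega(1)$ in~\cite{LL17}. Ours is $c(\lambda/r)^{1/q}$ with $c$ absolute. It does not depend on $D$, $k$, $m$ or the target accuracy. It is a constant for binary weights ($q=\infty$), and also in the regime $r,\lambda=\Theta(1)$ emphasized in~\cite{LL17}.

If $\Omega(1)$ is read as uniform in $r/\lambda$ for finite $q$ too, then our theorem falls short of that reading. So does the original proof: with the thresholds it prescribes, the uniform statement is false. Section~\ref{sec:radius} shows that, up to the factor $c$, our theorem covers every radius at which those thresholds can work. We do not know whether some other schedule achieves a uniform radius.

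\section{Related Work}

\textbf{Alternating algorithms for NMF.}
Li, Liang and Risteski~\cite{LLR16} proved recovery for independent weights by writing the iterate as $A^*M$ and separating the diagonal of $M$ from the rest. The closest work is~\cite{LL17}. From it we keep the induction over stages, the decreasing thresholds, and the choice of the diagonal matrix that a stage approaches. We also reuse several elementary devices: bounding spectral norms by row sums, the bound on $\Pr[x_i\ne0]$, splitting rows and weights into large and small values, and a Cauchy--Schwarz estimate from its noise analysis. All are proved below. Its separate theorem on noisy data is not treated here.

\textbf{Dictionary learning.}
The least squares update is that of the method of optimal directions~\cite{EAH99}. Agarwal et al.~\cite{AAJN13} analyze it by expressing the new dictionary error as a regression of the decoding error, and we use the same identity. Their analysis assumes uniformly random supports, and that of~\cite{LZFZ22} assumes independent entries. Both use a decoder that makes no false detections. Ours does make them, and we bound their effect in expectation.

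\textbf{Optimization.}
Our recursion for stochastic gradient descent is standard; see~\cite{NSW13}. Following the largest row norm alongside the spectral norm is also familiar in non-convex matrix estimation, for example from~\cite{MWCC20}.

\section{Problem and Definitions}\label{sec:problem}

For a matrix $X$, let $\|X\|_2$ and $\|X\|_F$ be its spectral and Frobenius norms, and let $\|X\|_{\row}$ be the largest Euclidean norm of a row. For $D\times D$ matrices,
\[
\|X\|_{\row}\le\|X\|_2\le\|X\|_F\le\sqrt D\,\|X\|_{\row},
\qquad \|XY\|_{\row}\le\|X\|_{\row}\|Y\|_2 .
\]
The standard basis vectors are $e_1,\dots,e_D$. Throughout, $c=10^{-9}$; no constant is optimized.

We observe independent samples of $y=A^*x$, where $x$ has an unknown distribution. The matrix $A^*\in\mathbb R^{W\times D}$ has linearly independent columns, as is implicit in~\cite{LL17}. The task is to find these columns up to scaling. The next two definitions are those of~\cite{LL17}.

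\begin{defn}[General correlation conditions, GCC]
A random vector $x\in[0,1]^D$ is $(r,k,m,\lambda)$-GCC if $\|x\|_1\le r$ and $\Delta=\E[xx^\top]$ satisfies
\[
\Delta_{ii}\le\frac{2k}{D},\qquad \Delta_{ij}\le\frac m{D^2}\quad(i\ne j),\qquad \Delta\succeq\frac{k\lambda}{D}I .
\]
\end{defn}

We take $k>0$ and $0<\lambda\le1\le r\le D$. This affects only constants. Indeed, GCC forces $\lambda\le2$, one can replace $\lambda$ and $r$ by $\min\{\lambda,1\}$ and $\min\{r,D\}$, and the hypotheses of both theorems force $r\ge1$.

\begin{defn}[$\ell$-initialization]
An $\ell$-initialization is a matrix $A_0=A^*(\Sigma+E)$, where $\Sigma$ is diagonal, $E$ has zero diagonal, $\|\Sigma-I\|_2\le\frac14$ and $\|E\|_2\le\ell$.
\end{defn}

\section{Algorithm}

Let $\phi_\alpha(v)=v\,\one[v\ge\alpha]$, applied to each coordinate, and let $\dagger$ denote the Moore--Penrose pseudo-inverse. Each pass through the outer loop of Algorithm~\ref{alg:and} is called a \emph{stage}. The decoding matrix stays fixed during a stage.

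\begin{algorithm}[h]
\caption{\alg, from~\cite{LL17}}\label{alg:and}
\begin{algorithmic}[1]
\REQUIRE $A_0$, thresholds $\alpha_0,\dots,\alpha_s$, stage length $T$, step size $\eta$
\STATE $A\leftarrow A_0$
\FOR{$j=0,\dots,s$}
\STATE $B\leftarrow A^\dagger$
\FOR{$t=0,\dots,T$}
\STATE draw a fresh sample $y$ and set $z\leftarrow\phi_{\alpha_j}(By)$
\STATE $A\leftarrow A+\eta(y-Az)z^\top$
\ENDFOR
\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\section{Result for a Simplified Case}

We begin with binary weights, for which one threshold serves in all stages.

\begin{thm}[Main, binary]\label{thm:binary}
Let $x\in\{0,1\}^D$ be $(r,k,m,\lambda)$-GCC with $m\le c^4kD\lambda^2/r^3$, and let $\epsilon>0$ and $\gamma\in(0,1)$. There are $s,T,\eta$ such that \alg, run from any $c$-initialization with all $\alpha_j=\frac14$, outputs with probability at least $1-\gamma$ a matrix $A$ satisfying
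\[
\|A-A^*\Sigma\|_2\le\epsilon\quad\text{for some diagonal }\Sigma\succeq\tfrac12I .
\]
Here $s=O(\log(2+D\|A^*\|_2/\epsilon))$, and $T$ and $1/\eta$ are polynomial in $D$, $1/k$, $1/\lambda$, $\|A^*\|_2/\epsilon$ and $1/\gamma$.
\end{thm}

This contains the binary theorem of~\cite{LL17}, which asks for $m=O(kD\lambda^4/r^5)$. That paper abbreviates the number of samples to $\mathrm{poly}(D,1/\epsilon)$. We display the scale parameters as well: for example, when $k$ is tiny almost every sample is zero.

\subsection{Intuition}

Suppose a stage starts at $A^*M$. Split $M^{-1}$ into its diagonal part $S$ and its off-diagonal part $F$, so that $z=\phi_\alpha(Sx+Fx)$. If $z$ were exactly $Sx$, regressing $y$ on $z$ would return $A^*S^{-1}$, which is the truth up to scaling. The relevant error is therefore $w=z-Sx$.

Coordinate $i$ can be wrong in three ways.
\begin{enumerate}
\item An absent feature passes the threshold. When $\alpha\ge3\|F\|_{\row}$, this needs two of the few large entries in row $i$ of $F$ to be active together. GCC makes that rare.
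\item A present feature is perturbed by $(Fx)_i$. Since $F_{ii}=0$, this also involves two distinct active features.
\item A small weight is cut off. This cannot happen for binary weights.
\end{enumerate}

\subsection{Proof Sketch}

The induction uses the following notion.

\begin{defn}[$\delta$-close]
A matrix $M$ is $\delta$-close to $\Sigma$ if $\|M-\Sigma\|_{\row}\le\delta$ and $\|M-\Sigma\|_2\le\sqrt\delta$.
\end{defn}

Let $M$ be $\delta$-close to a diagonal matrix. Adding the three contributions above shows that $\E|w_i|$ is a small multiple of $\delta h/r$, where $h$ is of order $k\lambda/D$. For every sample we also have $|w_i|=O(\delta r)$ and $\|w\|_1=O(r)$. Hence $\E w_i^2\ll\delta^2h$ and $\|\E ww^\top\|_2\ll\delta h$.

The stage approaches $A^*S^{-1}(I-G)$, where $G$ is the coefficient matrix in the regression of $w$ on $z$. By Pythagoras, $hGG^\top\preceq\E ww^\top$. Thus $\|G\|_{\row}\ll\delta$ and $\|G\|_2\ll\sqrt\delta$, and the stage halves $\delta$. Asking only for $\sqrt\delta$ in the spectral norm is what lets a first moment bound suffice.

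\section{More General Results}\label{sec:general}

\subsection{Result for General $x$}

For fractional weights, the third kind of error is controlled by the following condition from~\cite{LL17}.

\begin{defn}[Decay condition]
For $1\le q<\infty$, the vector $x$ has order-$q$ decay if $\Pr[x_i\le t\mid x_i\ne0]\le t^q$ for all $i$ and all $t>0$. Order-$\infty$ decay means that $x$ is binary, and we then read $1/q$ as $0$.
\end{defn}

\begin{thm}[Main]\label{thm:main}
Let $x$ be $(r,k,m,\lambda)$-GCC with order-$q$ decay, where $1\le q\le\infty$. Suppose that
\[
m\le c^4kD\Big(\frac{\lambda^2}{r^3}\Big)^{1+1/q},
\qquad\text{and put}\qquad \ell=c\Big(\frac\lambda r\Big)^{1/q}.
\]
Then the conclusion of Theorem~\ref{thm:binary}, including the bounds on $s,T,\eta$, holds for \alg{} run from any $\ell$-initialization with thresholds $\alpha_j=9\cdot2^{-j}\ell$.
\end{thm}

When $r$ and $\lambda$ are constants, an off-diagonal entry of $\Delta$ may therefore be a constant fraction of a diagonal entry, for every $q\ge1$.

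\subsection{Dependence on the Initialization}\label{sec:radius}

Two examples explain why $r/\lambda$ appears in the radius. The main theorems do not rely on them.

\begin{prop}[Obstacles to a uniform radius]\label{prop:radius}
Let $0<\ell<1$ be arbitrary, and start \alg{} from the $\ell$-initialization $A_0=A^*(I-\ell e_1e_2^\top)$.
\begin{enumerate}
\item If $x$ is binary and all thresholds are at most $\ell$, the algorithm never leaves $A_0$.
\item Let $1<q<\infty$, and let $1/\ell$ and $b\ge\ell^{-(q+1)}$ be integers. For arbitrarily large $D$ there is a $(b+1,1,2b,\frac14)$-GCC distribution with order-$q$ decay and the following property. For every threshold, either the first stage does not move, or its least squares solution is $A^*(I+N)$ with $N$ off-diagonal and $\|N\|_2=1$.
\end{enumerate}
\end{prop}

For finite $q$ and error $\ell$, the threshold prescribed in~\cite{LL17} is $(\lambda\ell/r)^{2/(q+1)}$. The uniform distribution on $e_1,\dots,e_D$ is $(r,1,0,\lambda)$-GCC for all $\lambda\le1\le r$, and it has decay of every order. By part~1, the prescription fails on it unless
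\[
\ell^{\,q-1}<(\lambda/r)^2 .
\]
This is impossible for $q=1$. For $q>1$ it forces $\ell<(\lambda/r)^{2/(q-1)}\le(\lambda/r)^{1/q}$. In the original proof, the restriction enters through the hypothesis $\alpha\ge4\ell$ of the matrix expectation lemmas.

The distributions in part~2 satisfy both conditions in~\eqref{eq:compare} once $D$ is large. So, whatever the thresholds, an argument that runs stages to convergence and keeps the spectral error small cannot have a radius of larger order than $r^{-1/(q+1)}$. This does not show that \alg{} itself fails for every schedule.

\appendix
\section{Complete Proofs}

Sections~\ref{app:decoding} and~\ref{app:update} analyze one stage, and Section~\ref{app:main} deduces both theorems. Section~\ref{app:expectation} bounds the three scalar expectations used in decoding. The examples are verified in Section~\ref{app:radius}.

Until Section~\ref{app:radius} we assume the hypotheses of Theorem~\ref{thm:main}. For $q=\infty$ they are those of Theorem~\ref{thm:binary}. Put
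\[
p=\frac kD,\qquad h=\frac{\lambda p}9 .
\]
Then $\Delta\succeq9hI$, so $h\le1$. Note also that $\|x\|_2^2\le\|x\|_1\le r$.

\subsection{Decoding}\label{app:decoding}

Here and in Section~\ref{app:update}, fix a stage with the following properties.
\begin{itemize}
\item It starts at $A^*M$, where $M$ is $\delta$-close to a diagonal matrix $\Sigma$, with $\|\Sigma-I\|_2\le\frac13$ and $0<\delta\le\ell$.
\item Its threshold is $\alpha=9\delta$, or else $x$ is binary and $\alpha=\frac14$. In both cases $\alpha\ge9\delta$.
\end{itemize}
Since $\|M-I\|_2\le\frac12$, we have $\|M^{-1}\|_2\le2$. Write $M^{-1}=S+F$, with $S$ diagonal and $F$ off-diagonal. The matrix
\[
M^{-1}-\Sigma^{-1}=-\Sigma^{-1}(M-\Sigma)M^{-1}
\]
has row norm at most $3\delta$ and spectral norm at most $3\sqrt\delta$. Its diagonal part $S-\Sigma^{-1}$ thus has norm at most $3\delta$, and its off-diagonal part is $F$. Using also $S^{-1}-\Sigma=S^{-1}(\Sigma^{-1}-S)\Sigma$, we get
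\begin{equation}\label{eq:inverse}
\tfrac12I\preceq S\preceq2I,\qquad \|S^{-1}-\Sigma\|_2\le8\delta,\qquad \|F\|_{\row}\le3\delta,\qquad \|F\|_2\le4\sqrt\delta .
\end{equation}
Because $A^*M$ has independent columns, $(A^*M)^\dagger y=M^{-1}x$. The decoded vector is therefore $z=\phi_\alpha(Sx+u)$, where $u=Fx$.

\begin{lem}[Decoding]\label{lem:decoding}
The error $w=z-Sx$ satisfies
\[
\max_i\E w_i^2\le10^{-3}\delta^2h,\qquad \|\E ww^\top\|_2\le10^{-3}\delta h .
\]
\end{lem}

\begin{proof}
We first show that, for every sample,
\begin{equation}\label{eq:pointwise}
|w_i|\le\phi_{9\delta}(u_i)+2|u_i|\,\one[x_i\ne0]+18\delta\,\one[0<x_i\le36\delta].
\end{equation}
If $x_i=0$, then $|w_i|=\phi_\alpha(u_i)\le\phi_{9\delta}(u_i)$. If $x_i\ne0$ and $z_i\ne0$, then $w_i=u_i$. In the remaining case, $|w_i|=S_{ii}x_i<\alpha+|u_i|$. Then either $|w_i|\le2|u_i|$, or $|w_i|<2\alpha$ and $0<x_i<4\alpha$. The second alternative is impossible when $x$ is binary and $\alpha=\frac14$. When $\alpha=9\delta$, it is covered by the last term. This proves~\eqref{eq:pointwise}.

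Let $\rho=c\delta\lambda p/r=9c\delta h/r$. Lemma~\ref{lem:expectation}, applied to row $i$ of $F$, bounds the means of the three terms and gives
\begin{equation}\label{eq:mean}
\E|w_i|\le(1+2\cdot26+18\cdot216)\rho\le4000\rho .
\end{equation}

Since $|u_i|\le3\delta\sqrt r$, inequality~\eqref{eq:pointwise} also gives $|w_i|\le27\delta r$. Hence
\[
\E w_i^2\le27\delta r\cdot4000\rho\le10^{-3}\delta^2h .
\]

For $a\ge0$ and real $b$ we have $\phi_\alpha(a+b)\le2a+4b^2/\alpha$. Indeed, the first term suffices if $b\le a$, and the second suffices if $b>a$, because $\phi_\alpha(v)\le v^2/\alpha$. As $\|Sx\|_1\le2r$ and $\|u\|_2^2\le16\delta r$, it follows that
\[
\|w\|_1\le\|Sx\|_1+\|z\|_1\le3\|Sx\|_1+\frac{4\|u\|_2^2}{9\delta}\le14r .
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum. Therefore
\[
\|\E ww^\top\|_2\le\max_i\E\big[|w_i|\,\|w\|_1\big]\le14r\cdot4000\rho\le10^{-3}\delta h.\qedhere
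\]
\end{proof}

\subsection{Update}\label{app:update}

We first locate the least squares solution and then show that the stage approaches it.

\begin{lem}[Regression]\label{lem:regression}
The matrix $H=\E zz^\top$ satisfies $H\succeq hI$, and $\bar M=\E[xz^\top]H^{-1}$ is $(\delta/8)$-close to $S^{-1}$.
\end{lem}

\begin{proof}
For a unit vector $v$, the triangle inequality in $L^2$ and Lemma~\ref{lem:decoding} give
\[
\sqrt{\E\langle v,z\rangle^2}\ge\sqrt{\E\langle Sv,x\rangle^2}-\sqrt{\E\langle v,w\rangle^2}\ge\tfrac32\sqrt h-\tfrac12\sqrt h .
\]
So $H\succeq hI$. Put $G=\E[wz^\top]H^{-1}$. From $x=S^{-1}(z-w)$ we get $\bar M-S^{-1}=-S^{-1}G$. Moreover $\E[(w-Gz)z^\top]=0$, and hence
\[
\E ww^\top=GHG^\top+\E\big[(w-Gz)(w-Gz)^\top\big]\succeq hGG^\top .
\]
Comparing diagonal entries gives $\|G\|_{\row}^2\le10^{-3}\delta^2$. Comparing spectral norms gives $\|G\|_2^2\le10^{-3}\delta$. Multiplying on the left by the diagonal matrix $S^{-1}$ at most doubles either norm, and $4\cdot10^{-3}<1/64$.
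\end{proof}

\begin{lem}[Stage]\label{lem:stage}
Let $0<\theta<1$, $\eta=h\theta/(4r^2)$ and $T\ge\ln(D/\theta)/(\eta h)$. With probability at least $1-128\theta/\delta^2$, the stage ends at a matrix $A^*M'$ with $M'$ $(\delta/2)$-close to $S^{-1}$.
\end{lem}

\begin{proof}
The residual $\xi=x-\bar Mz$ satisfies $\E\xi z^\top=0$, and so $\E\|\xi\|_2^2\le\E\|x\|_2^2\le r$. The iterates of the stage are $A^*(\bar M+N_t)$, where
\[
N_0=M-\bar M,\qquad N_{t+1}=N_t+\eta(\xi-N_tz)z^\top,
\]
and $(\xi,z)$ comes from a fresh sample at each step. We have $\|z\|_2^2\le\|M^{-1}x\|_2^2\le4r$ and $4r\eta\le1$. Expand the square and take the expectation $\E_t$ over the fresh sample. Since $\E_t\langle\xi,N_tz\rangle=0$,
\begin{align*}
\E_t\|N_{t+1}\|_F^2
&\le\|N_t\|_F^2-2\eta\,\E_t\|N_tz\|_2^2+4r\eta^2\big(r+\E_t\|N_tz\|_2^2\big)\\
&\le(1-\eta h)\|N_t\|_F^2+4r^2\eta^2 .
\end{align*}
By~\eqref{eq:inverse} and Lemma~\ref{lem:regression}, $\|N_0\|_{\row}\le\delta+8\delta+\delta/8\le1$. Hence
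\[
\E\|N_{T+1}\|_F^2\le De^{-\eta hT}+4r^2\eta/h\le2\theta .
\]
By Markov's inequality, $\|N_{T+1}\|_F\le\delta/8$ with the stated probability. In that event $M'=\bar M+N_{T+1}$ differs from $S^{-1}$ by at most $\delta/4$ in row norm, and by at most $\sqrt{\delta/8}+\delta/8\le\sqrt{\delta/2}$ in spectral norm.
\end{proof}

\subsection{Proof of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:binary} and~\ref{thm:main}]
Put $\delta_j=2^{-j}\ell$, and let $s\ge0$ be the least integer with $\sqrt D\,\|A^*\|_2\,\delta_s\le\epsilon$. Choose
\[
\theta=\frac{\gamma\delta_s^2}{128(s+1)},\qquad \eta=\frac{h\theta}{4r^2},\qquad T=\Big\lceil\frac{\ln(D/\theta)}{\eta h}\Big\rceil .
\]
These parameters have the claimed sizes, since $r\le D$ and $1/\delta_s\le\max\{D/(c\lambda),\,2\sqrt D\|A^*\|_2/\epsilon\}$.

The initialization is $A^*M_0$, where $M_0$ is $\delta_0$-close to a diagonal $\Sigma_0$ with $\|\Sigma_0-I\|_2\le\frac14$. Suppose stage $j$ starts at $A^*M_j$, where $M_j$ is $\delta_j$-close to a diagonal $\Sigma_j$ and
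\[
\|\Sigma_j-I\|_2\le\tfrac14+8\sum_{i<j}\delta_i .
\]
The right side is at most $\frac14+16\ell\le\frac13$, so Lemma~\ref{lem:stage} applies conditionally on the earlier stages. Together with~\eqref{eq:inverse}, it gives the same statement for $j+1$ with $\Sigma_{j+1}=S^{-1}$, except with probability at most $\gamma/(s+1)$.

Thus all stages succeed with probability at least $1-\gamma$. In that event $\Sigma_{s+1}\succeq\frac23I$, and the output satisfies
\[
\|A-A^*\Sigma_{s+1}\|_2\le\|A^*\|_2\sqrt D\,\delta_{s+1}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Expectation Lemma}\label{app:expectation}

\begin{lem}[Expectation]\label{lem:expectation}
Let $0<\delta\le\ell$ and $\rho=c\delta\lambda p/r$. Fix $i$, and let $u=\langle f,x\rangle$, where $f_i=0$ and $\|f\|_2\le3\delta$. Then
\begin{enumerate}
\item $\E\,\phi_{9\delta}(u)\le\rho$;
\item $\E\big[|u|\,\one[x_i\ne0]\big]\le26\rho$;
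\item $\delta\Pr[0<x_i\le36\delta]\le216\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\beta=3\delta$ and $\kappa=m/(kD)$. The hypotheses say that $\Delta_{jl}\le\kappa p$ for $j\ne l$, and that $\kappa\le c^4(\lambda^2/r^3)^{1+1/q}$. Since $q\ge1$, decay gives $\E[x_i^2\mid x_i\ne0]\ge\int_0^12t(1-t)\,dt=\frac13$. As $\Delta_{ii}\le2p$, we obtain
\begin{equation}\label{eq:support}
\E x_i\le\Pr[x_i\ne0]\le6p,\qquad \Pr[0<x_i\le t]\le6pt^q\quad(0<t<1),
\end{equation}
where $t^\infty=0$.

\emph{1.} Let $g_j=f_j\,\one[f_j>\beta/r]$. Then $u\le\langle g,x\rangle+\beta$, and $\|g\|_1\le(r/\beta)\|f\|_2^2\le r\beta$. Consider the non-negative quantity
\[
Q=\sum_{j\ne l}g_jg_lx_jx_l\ge\langle g,x\rangle^2-\beta^2 .
\]
If $u\ge3\beta$, then $Q\ge(u-\beta)^2-\beta^2\ge\beta u$. So $\phi_{3\beta}(u)\le Q/\beta$ for every sample, and
\[
\E\,\phi_{3\beta}(u)\le\kappa p\|g\|_1^2/\beta\le3\delta\kappa pr^2\le\rho .
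\]

\emph{2.} We have $\sum_{j\ne i}\Delta_{ij}^2\le\kappa p\,\E[x_i\|x\|_1]\le6\kappa rp^2$. By Cauchy--Schwarz,
\[
\E[|u|x_i]\le\sum_{j\ne i}|f_j|\Delta_{ij}\le\beta p\sqrt{6\kappa r}.
\]
Let $\tau=c(\lambda/r^{3/2})^{1/q}$, so that both $\sqrt\kappa/\tau$ and $\tau^q$ are at most $c\lambda/r^{3/2}$. Using $\one[x_i\ne0]\le x_i/\tau+\one[0<x_i\le\tau]$, the bound $|u|\le\beta\sqrt r$, and~\eqref{eq:support}, we get
\[
\E\big[|u|\,\one[x_i\ne0]\big]\le\beta p\sqrt r\Big(\frac{\sqrt{6\kappa}}\tau+6\tau^q\Big)\le3(\sqrt6+6)\rho\le26\rho .
\]

\emph{3.} For $q=\infty$ the probability is zero. Otherwise~\eqref{eq:support} bounds it by $6p(36\ell)^q=6p(36c)^q\lambda/r\le216\,c\lambda p/r$.
\end{proof}

Part~3 is the only place in the proof where $\ell$ must depend on $r/\lambda$.

\subsection{Initialization}\label{app:radius}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
In both parts, $v=A_0^\dagger y=x+\ell x_2e_1$. The update at $A_0$ vanishes whenever $z=v$ or $z=0$.

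\emph{1.} Every nonzero coordinate of $v$ is at least $\ell$, so $z=v$ for every sample.

\emph{2.} Partition $\{3,\dots,D\}$ into sets $P$ and $R$ with $|R|=b^2|P|$, where $|P|\ge1$ is arbitrary. Since $b\ge\ell^{-2}\ge4$, we have $|R|\ge D/2$ and $|R|\ge b/\ell$. Draw $J$ uniformly from $\{1,\dots,D\}$. If $J\notin P$, put $x=e_J$. If $J\in P$, put $x=e_J+\ell\one_U$, where $U$ is a uniformly random subset of $R$ of size $b/\ell$.

Clearly $\|x\|_1\le b+1$. Each coordinate equals $1$ with probability $1/D$, and equals $\ell$ with probability at most $1/(b\ell D)\le\ell^q/D$. This gives order-$q$ decay and $\Delta_{ii}\le2/D$. An off-diagonal entry of $\Delta$ is $b/(D|R|)$ between $P$ and $R$, at most $1/(D|R|)$ within $R$, and zero otherwise. So $m=2b$ is admissible.

Let $N=(b/|R|)\one_R\one_P^\top$. Then $\|N\|_2=1$, $N^2=0$ and $\E[x\mid J]=(I+N)e_J$. Jensen's inequality and $\|(I+N)^{-1}\|_2=\|I-N\|_2\le2$ give
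\[
\Delta\succeq\frac1D(I+N)(I+N)^\top\succeq\frac1{4D}I .
\]

Finally, $v_J=1$, and every other coordinate of $v$ is $0$ or $\ell$. If $\alpha\le\ell$ then $z=v$, and if $\alpha>1$ then $z=0$; in both cases the stage does not move. Otherwise $z=e_J$, and $\E[yz^\top]\,\E[zz^\top]^{-1}=A^*(I+N)$.
\end{proof}

\end{document}
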